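# Sign and Approve in Either Order: A Short Proof of the I-HITL Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A human approval gate restrains an AI agent only if the agent cannot open the gate itself. Breckenridge, Vilardell, Wang, Zhang and Juels formalize this requirement as *inalienable human-in-the-loop* (I-HITL), and determine exactly which channels between a human, a trusted entity and a service make it achievable.

We give a simpler proof of their characterization. It rests on one observation: signing and approving can happen *in either order*. A device that signs everything it receives is safe if the human guards its input, and equally safe if the human guards its output. The resulting protocol enrolls with a single message. It needs no auxiliary key pair, certificate, one-time code or table of pending requests, and its security follows by tracing one signature.

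## 1. Introduction

Services increasingly act on requests from AI agents, and for sensitive requests they want evidence that a person agreed. Such evidence is hard to obtain when the agent controls the computer that the person uses. A separate signing device can help, as the following two arrangements illustrate.

**Example 1.** A device signs whatever is typed on its keypad and publishes the signature. Only the human can type, so the agent obtains signatures only on messages that the human chose to enter.

**Example 2.** A device signs whatever the agent sends it, and shows the message and signature on a private screen. Only the human can read the screen, so the agent obtains signatures only on messages that the human chose to copy out.

Neither device makes a decision. In Example 2 the device never even learns whether the human approved.

**The characterization.** Breckenridge et al. [1, Theorem 7] prove that secure approval is possible exactly when two links are protected: human to trusted entity, and trusted entity to service. Each link needs an authentic channel pointing toward the service or a confidential channel pointing away from it.

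Their proof, the only earlier one we know of, analyzes two attacks and four subprotocols. Most of the work is in the two confidential cases, where a secret is sent out in order to authenticate a reply. For enrollment, the secret is a second signing key, which certifies the first. For approval, it is a fresh code, which the device records and later matches.

**Removing the replies.** We show that neither reply is needed. Whichever way a protected channel points, one message along it suffices. For enrollment, the sender generates a key pair and sends the half that the receiver needs. For approval, a request visits the two ends of the channel in order, which gives Example 1 or Example 2.

### Contributions

- *A simpler construction:* We prove sufficiency with a protocol in which the trusted entity stores one key and checks nothing (Section 4.2).
- *A single attack:* We prove necessity by one impersonation argument. Its idea comes from [1, 2], and we merge the cases (Section 4.1).
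- *A computational by-product:* The sufficiency argument also gives a tight reduction to signature unforgeability (Section 4.3).

Sections 2 and 3 recall the model. Section 5 compares the two proofs, Section 6 discusses earlier work, and Section 7 concludes. Complete proofs are in Appendix A and use no result of [1].

## 2. Threat Model

We keep the threat model of [1]. The *human* $\mathcal H$, the *trusted entity* $\mathcal T$ and the *service* $\mathcal S$ follow their programs. The adversary $\mathcal A$ controls the *platform* $\mathcal P$. No party has any initial knowledge. A human who tries to delegate approval is modeled in [1] by weakening channels, so a theorem covering all channel labels covers that setting too.

## 3. I-HITL Protocols

The definitions in this section restate those of [1].

**Definition 1 (Topology).** The platform has an insecure channel to and from every other party. The only other possible channels are $\mathcal H\to\mathcal T$, $\mathcal T\to\mathcal H$, $\mathcal T\to\mathcal S$ and $\mathcal S\to\mathcal T$. A *topology* $\tau$ gives each of these four a label $\ell\in\{\varnothing,\mathsf{ins},\mathsf{auth},\mathsf{conf},\mathsf{sec}\}$, where $\varnothing$ means that the channel is absent.

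- On an *authentic* channel ($\mathsf{auth}$ or $\mathsf{sec}$), $\mathcal A$ cannot inject messages. On any other channel it can.
- On a *confidential* channel ($\mathsf{conf}$ or $\mathsf{sec}$), $\mathcal A$ learns nothing about the messages. On any other channel it reads them.
- $\mathcal A$ can alter messages only on $\mathsf{ins}$ channels, but can drop or delay them anywhere.

**Human.** Fix a nonempty message space $\mathcal M$. A *request* is a pair $\langle m,a\rangle$ with $m\in\mathcal M$ and $a\in\{0,1\}^*$. The human's program belongs to a class $\mathcal C$ of stateless programs that use no cryptography and react only to requests. For each request the program takes an external bit, and emits its prescribed response exactly when the bit is 1. We say that $m$ is *approved* if $\mathcal H$ received some request $\langle m,a\rangle$ and was given bit 1 for it.

**Definition 2 (I-HITL protocol).** A protocol $\Sigma$ for $(\mathcal M,\tau)$ has three parts. In the interactive procedure $\mathsf{Enroll}$, the service outputs a string $\mathsf{vk}$ or $\bot$. In the interactive procedure $\mathsf{Approve}(m)$, it outputs a proof $\pi$ or $\bot$. The function $\mathsf{Verify}(\mathsf{vk},m,\pi)$ returns a bit.

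**Symbolic model.** Cryptography is ideal, in the style of Dolev and Yao [3]. The adversary cannot guess honestly generated secrets. For a pair $(\mathsf{sk},\mathsf{vk})\leftarrow\mathsf{KGen}$, the test $\mathsf{SigVer}(\mathsf{vk},m,\cdot)$ accepts exactly the signatures $\mathsf{Sign}(\mathsf{sk},m)$. Signatures do not reveal $\mathsf{sk}$. They are also unforgeable: without $\mathsf{sk}$, the adversary can use a signature, alone or inside a message, only after reading it.

**Definition 3 (Security).**

- $\Sigma$ is *complete* if, for every $m$, running $\mathsf{Enroll}$ and then $\mathsf{Approve}(m)$ with all parties honest, a passive adversary and external bit 1 yields $\mathsf{vk},\pi\ne\bot$ with $\mathsf{Verify}(\mathsf{vk},m,\pi)=1$.
- Now let $\mathcal A$ control $\mathcal P$, act on the channels as their labels allow, start and interleave arbitrary $\mathsf{Approve}$ sessions, and choose the external bits. $\Sigma$ is *approval-binding* if, whenever $\mathsf{Enroll}$ outputs $\mathsf{vk}\neq\bot$ and $\mathcal A$ can produce $(m,\pi)$ with $\mathsf{Verify}(\mathsf{vk},m,\pi)=1$, the message $m$ is approved.

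As in the impossibility proofs of [1], the outputs of $\mathcal S$ count as available to $\mathcal A$.

## 4. Characterizing the Secure Topologies

The characterization concerns two conditions:

> **(i)** $\ell_{\mathcal{TH}}\in\{\mathsf{conf},\mathsf{sec}\}$ or $\ell_{\mathcal{HT}}\in\{\mathsf{auth},\mathsf{sec}\}$;
>
> **(ii)** $\ell_{\mathcal{ST}}\in\{\mathsf{conf},\mathsf{sec}\}$ or $\ell_{\mathcal{TS}}\in\{\mathsf{auth},\mathsf{sec}\}$.

### 4.1. An unprotected link

When a condition fails, the adversary can play every party on the human's side of that link.

**Proposition 4 (Necessity).** *If (i) or (ii) fails, then no complete protocol for $(\mathcal M,\tau)$ is approval-binding, even if $\mathcal H$ may run programs outside $\mathcal C$.*

Appendix A.1 has the proof.

### 4.2. Protecting both links

Suppose that both conditions hold. Choose a channel $g$ witnessing (i): an authentic $\mathcal H\to\mathcal T$ or a confidential $\mathcal T\to\mathcal H$. Likewise choose $e$ witnessing (ii): an authentic $\mathcal T\to\mathcal S$ or a confidential $\mathcal S\to\mathcal T$. Figure 1 gives the protocol.

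> **$\mathsf{Enroll}$.** The party at the sending end of $e$ runs $\mathsf{KGen}$. The signing key is meant for $\mathcal T$ and the verification key for $\mathcal S$. The sender keeps its own key and sends the other on $e$. The receiver adopts the first message on $e$ as its key. $\mathcal S$ outputs its key.
>
> **$\mathsf{Approve}(m)$.** The request $\langle m,\varepsilon\rangle$ follows whichever route agrees with the direction of $g$:
>
> $$\mathcal S\to\mathcal P\to\mathcal H\xrightarrow{\,g\,}\mathcal T\to\mathcal P\to\mathcal S
> \qquad\text{or}\qquad
> \mathcal S\to\mathcal P\to\mathcal T\xrightarrow{\,g\,}\mathcal H\to\mathcal P\to\mathcal S .$$
>
> Each party takes requests only from its predecessor and passes them only to its successor. $\mathcal H$ passes a request on, unchanged, exactly when its bit is 1. $\mathcal T$, once it has a key, overwrites the second component with its signature on the first. $\mathcal S$ outputs the second component of the returning request as $\pi$.
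>
> **$\mathsf{Verify}$** $:=\mathsf{SigVer}$.

*Figure 1: The protocol for Proposition 5. The human only copies requests, so its program is in $\mathcal C$.*

**Proposition 5 (Sufficiency).** *If (i) and (ii) hold, then the protocol of Figure 1 is complete and approval-binding.*

Enrollment makes $\mathcal T$ the only source of valid signatures, and $\mathcal H$ guards either its only input or its only output. Appendix A.2 has the proof. Propositions 4 and 5 are the two directions of the theorem.

**Theorem 6 (Breckenridge et al. [1]).** *A complete, approval-binding I-HITL protocol for $(\mathcal M,\tau)$ exists if and only if $\tau$ satisfies (i) and (ii).*

### 4.3. Using real signatures

On the second route, $\mathcal T$ signs messages that may never be approved. The safety of doing so does not depend on idealized cryptography. The next statement shows this, and is not needed for Theorem 6.

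**Proposition 7 (Computational binding).** *Instantiate Figure 1 with a stateless signature scheme over bit strings, keeping the channels of Definition 1. An adversary that violates approval-binding with probability $p$ yields an existential forger under chosen-message attack [4] that succeeds with probability at least $p$. The forger's running time is essentially that of the execution.*

Appendix A.3 has the reduction.

## 5. Comparison to the Original Proof

When $e$ and $g$ both point toward the service, Figure 1 is essentially the construction of [1]. The new point is that the same operations work when either channel is reversed. The machinery that [1] builds for those cases therefore disappears, along with the facts that had to be proved about it.

| | Proof in [1] | This proof |
|---|---|---|
| Values that must stay secret | signing key, auxiliary key, unapproved codes | signing key, unapproved signatures |
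| Random values generated | up to two key pairs and a code per request | one key pair |
| State of $\mathcal T$ | key and table of codes | key |
| Checks inside the protocol | certificate verification, code matching | none |
| Sufficiency | four subprotocol analyses, then composition | one signature traced to its origin |
| Necessity | two attacks | one attack |

*Table 1: What each proof needs in order to cover all topologies.*

**Limitations.** The simplification has two practical costs, neither of which affects the theorem.

First, when $e$ points toward $\mathcal T$, the service sees the signing key. The service is honest in this model, but a deployment that wants the key never to leave the device should keep the enrollment of [1].

Second, when $g$ points toward $\mathcal H$, the human copies a signature, which in practice is longer than a code. Formally the human's program is the one used in approval by code in [1]: on bit 1, hand both components of the request to $\mathcal P$.

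## 6. Related Work

**Human–server topologies:** The model and Theorem 6 are due to Breckenridge et al. [1], who build on Basin, Radomirović and Schläpfer [2]. Our necessity proof is the impersonation argument of those papers, stated once for a set of parties.

**Channel calculi:** Boyd [5] and Maurer and Schmid [6] study which secure channels can be built from given ones. The principle behind our enrollment belongs to that line of work: authenticity can be obtained by sending a public key authentically, or by sending a secret key confidentially in the opposite direction. Enrollment standards likewise allow key generation at either end [7].

**Transaction authentication:** Example 2 has precedents in banking. CAP readers display a cryptographic code for the customer to copy into an untrusted computer [8], and chipTAN and Cronto devices show transaction details along with such a code. We claim no novelty for these mechanisms or for key transport. Our contribution is to use them to remove both challenge–response exchanges from the proof of the characterization.

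## 7. Conclusion

The I-HITL characterization follows from two short arguments. If a link is unprotected, the adversary plays everyone behind it. If both links are protected, one of them sets up a signing key and the other lets the human guard the signer.

**Takeaway for designers.** The trusted entity need not learn the human's decision. It is enough that a request cannot make the round trip through the signer without passing the human.

**Open problems.** Proposition 7 keeps the channels ideal. Extending it to channels built from device attestation, as in the implementation of [1], remains to be done.

## Appendix A. Proofs

### A.1. Necessity

*Proof of Proposition 4.* Let $X=\{\mathcal H,\mathcal P\}$ if (i) fails, and $X=\{\mathcal H,\mathcal T,\mathcal P\}$ otherwise. A channel between $X$ and the remaining parties is either a channel of $\mathcal P$ or is named in the failed condition. So $\mathcal A$ can read every channel entering $X$ and inject on every channel leaving $X$.

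The adversary drops all traffic to and from the honest members of $X$. It runs its own copies of the prescribed programs of $X$, which requires no initial knowledge. It feeds the copies what it reads, injects what they send out of $X$, and gives its copy of $\mathcal H$ bit 1. It leaves traffic among the remaining parties alone.

For any $m\in\mathcal M$, the copies and the remaining parties thus perform an honest run of $\mathsf{Enroll}$ and $\mathsf{Approve}(m)$. By completeness, $\mathcal S$ outputs $\mathsf{vk}\ne\bot$ and a valid proof for $m$. The real $\mathcal H$ received no request, so $m$ is not approved. ∎

With $X=\{\mathcal H,\mathcal P\}$, the same proof gives impossibility when there is no trusted entity [1, Theorem 4].

### A.2. Sufficiency

*Proof of Proposition 5.* Let $(\mathsf{sk},\mathsf{vk})$ be the pair generated in $\mathsf{Enroll}$. In an honest run with bit 1, $\mathcal S$ outputs $\mathsf{vk}$, and on either route the request returns as $\langle m,\mathsf{Sign}(\mathsf{sk},m)\rangle$. This proves completeness. Now consider any adversarial execution.

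*The key.* The only key that $\mathcal S$ can output is $\mathsf{vk}$, since it either generates its key or receives it authentically. The key $\mathsf{sk}$ travels confidentially if it travels at all, and its only other use is as $\mathcal T$'s signing key. So $\mathcal A$ never learns $\mathsf{sk}$, and nobody but $\mathcal T$ signs with it. (If $\mathcal A$ plants a different key in $\mathcal T$, then nobody does.)

*The signature.* Suppose that $\mathcal A$ produces a valid proof $\pi$ for $m$. By unforgeability it has read $\pi$, and before first reading $\pi$ it could not place $\pi$ in any message. Up to that moment, then, $\pi$ arises only when $\mathcal T$ receives a request for $m$ and sends on $\langle m,\pi\rangle$.

- If $g$ enters $\mathcal T$, it is authentic, so the request that $\mathcal T$ received was passed on by $\mathcal H$.
- If $g$ leaves $\mathcal T$, it is confidential, so $\mathcal A$ can neither read nor alter $\langle m,\pi\rangle$ until it is passed on by $\mathcal H$.

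Either way $\mathcal H$ passed on a request for $m$, which it does only on bit 1. Hence $m$ is approved. ∎

### A.3. Computational binding

*Proof of Proposition 7.* The forger is given a verification key and a signing oracle. It simulates the execution, treating this key as the one generated in $\mathsf{Enroll}$. It represents $\mathsf{sk}$, and each signature that $\mathcal T$ makes with it, by a placeholder. It fills in a signature by an oracle query only when that signature is first sent on a channel that $\mathcal A$ can read. If $\mathcal T$ adopts a key injected by $\mathcal A$, the forger knows that key and signs with it directly.

Until it is filled in, a signature is only copied and never inspected, so the simulation is perfect. A query on $m$ occurs only after a request for $m$ has entered $\mathcal T$ and the resulting signature has reached $\mathcal A$. By the two cases in Appendix A.2, $m$ is then approved. The only key that $\mathcal S$ can output is the challenge key. A valid proof for an unapproved message is therefore a valid signature on a message that was never queried, and the forger outputs it. ∎
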